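# On the Power of Entangled Statistics in Learning Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled measurements can reduce the number of quantum examples needed to learn a function, while a restriction to quantum statistical queries (QSQ) can make learning exponentially harder. We ask what happens when the two are combined, so that each statistical query is an arbitrary observable on $k$ copies of the example state. We answer this for $n$-variate polynomials over $\mathbb F_2$ of any fixed degree $d\ge2$.

**Entangled statistics are all or nothing.** The query complexity is $2^{\Theta(n^{d-1})}$ for every $k$ from $1$ to $cn^{d-1}$, and polynomial once $k\ge Cn^{d-1}$. Here $c,C>0$ depend only on $d$. Thus entanglement does not change the order of the exponent until one query holds, up to a constant factor, enough copies to learn the polynomial outright.

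**Polynomials look random even after leakage.** For $d\ge3$, $cn^{d-1}$ quantum examples of a random polynomial are statistically indistinguishable from those of a random function, even after conditioning the polynomial on an arbitrary event of probability $2^{-cn^{d-1}}$. Both parameters have optimal order.

**Further applications.** Testing degree $d\ge3$ from quantum examples requires $\Omega(n^{d-1})$ copies even with a classical proof of length $cn^{d-1}$. We also give an exponential lower bound for testers with bounded memory.

## 1 Introduction

A quantum example for a Boolean function $f$ is the state
$$|\psi_f\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^n}|x,f(x)\rangle .$$
What can be learned from such states depends on how they may be measured. The strongest learner measures many copies jointly. In the QSQ model of Arunachalam, Grilo and Yuen [AGY20], the learner sees only approximate expectation values on a single copy.

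Arunachalam, Havlíček and Schatzki [AHS23] compared these resources for function classes. They proved that giving up entanglement costs only a polynomial factor in exact learning, whereas passing to statistics can cost an exponential one. Their hard class is the quadratic polynomials, which can be learned from $O(n)$ examples but require $2^{\Omega(n)}$ statistical queries.

This leaves the learner who has statistics *of entangled measurements*. Nietner [Nie23] formalized such $k$-copy queries, whose classical counterparts are the $k$-wise queries of [BKW03, FG17]. They can be very powerful. One two-copy query estimates purity, a task for which [AHS23] proves a doubly exponential single-copy lower bound. Two-copy Bell measurements are also the standard way to learn quadratics. So we ask:

> *How many copies must a statistical query act on before it helps to learn polynomials, and how many queries are needed below that point?*

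### 1.1 Main results

Let $\mathcal C_d$ be the class of polynomials $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Throughout, $d$ is fixed and $n$ is sufficiently large.

**Single-copy versus entangled statistics.** For $d=2$ and $k=1$, the lower bound of [AHS23] is $\Omega(\tau^22^{n/2})$ queries of tolerance $\tau$. Nietner [Nie23] proved $2^{\Omega(n)}$ lower bounds for stabilizer states when $k\le2$, and for random circuits deep enough to form $2k$-designs. The variance method behind such bounds cannot go past $4^n$ for a random polynomial, because a query to a single label already has variance $4^{-n}$. We determine both the exponent and the threshold in $k$.

**Result 1.** *For every $d\ge2$ there are $c,C>0$ such that, for tolerance $2^{-cn}\le\tau\le2^{-d-1}$, the number of $k$-copy queries needed to learn $\mathcal C_d$ is*
$$2^{\Theta(n^{d-1})}\ \text{ if }1\le k\le cn^{d-1},\qquad\qquad O(n^d)\ \text{ if }k\ge Cn^{d-1}.$$
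*The lower bound holds even for finding a hypothesis with correlation greater than $2^{-cn}$ with a uniformly random target.*

For example, cubic polynomials can be learned from $O(n^2)$ examples [ABDY23]. They still require $2^{\Omega(n^2)}$ statistical queries when every query acts jointly on $cn^2$ examples.

**Polynomials versus random functions.** Say that a distribution $\mu$ on $\mathcal C_d$ has *deficiency at most $a$* if $\mu(f)\le2^a/|\mathcal C_d|$ for all $f$. Let $\sigma_k$ be the average of $|\psi_h\rangle\langle\psi_h|^{\otimes k}$ over all Boolean functions $h$.

**Result 2.** *For every $d\ge3$ there is $c>0$ such that, if $k\le cn^{d-1}$ and $\mu$ has deficiency at most $cn^{d-1}$, then*
$$\Big\|\,\mathbb E_{f\sim\mu}|\psi_f\rangle\langle\psi_f|^{\otimes k}-\sigma_k\Big\|_1\le2^{-cn}.$$

The number of copies is optimal because $O(n^{d-1})$ copies determine $f$. The deficiency is optimal even for $k=1$, since one derivative of $f$ takes $O(n^{d-1})$ bits to specify and can be checked on a single copy. The statement fails for $d=2$ because of the six-copy stabilizer test [GNW21].

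The special case of uniform $\mu$ amounts to decoding random errors in a high-rate Reed–Muller code, the problem studied by Abbe, Shpilka and Wigderson [ASW15]. Our contribution concerns nonuniform $\mu$, which is what a query lower bound needs. Decoding can fail with probability $2^{-O(n)}$, whereas we must control events of probability $2^{-\Omega(n^{d-1})}$.

### 1.2 Further applications

*Testing with a proof.* Alrabiah, Arunachalam, Grewal and Wright [AAGW26] proved a lower bound of order $n^{\lfloor(d-1)/2\rfloor}$ on the number of copies needed to test degree-$d$ phase states. For $d\ge3$, we show that even with a classical proof, the number of copies plus the proof length must be $\Omega(n^{d-1})$.

*Testing with bounded memory.* A tester that measures $cn^{d-1}$ copies at a time, and keeps $cn^{d-1}$ classical bits between measurements, needs $2^{\Omega(n)}$ copies.

### 1.3 Proof overview

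**From queries to collisions.** An entry of the $k$-copy density matrix is indexed by two tuples $X,Y$ of inputs, and inputs common to both cancel from its phase. We split the domain at random to place the remaining inputs on opposite sides. This separation survives tensor powers, so a high moment removes the dependence on $\mu$. Only disjoint tuples on which every degree-$d$ polynomial has the same sum then contribute.

**Disjoint collisions cost entropy.** Our main technical theorem says that such a pair cannot have nearly uniform marginals. We reveal the coordinates of all points one column at a time. Either each new column loses substantial entropy, or it lies in a large space that barely grows under multiplication by polynomials. In the second case, a Plünnecke-type inequality matches most points of $Y$ to points of $X$. The matching gives a short description of $Y$, and comparing the two entropy estimates forces the tuples to intersect.

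Several ingredients are borrowed. We discard repeated inputs as in [BS19], and the use of repetition to remove advice is in the spirit of [CGLQ20]. We use generalized Hamming weights to control random evaluation vectors as in [ASW15]. Lemma 5 adapts Petridis's argument [Pet12]; linear versions of that argument appear in [Lec14].

### 1.4 Open questions

(i) Is the transition in $k$ sharp, and at which constant does it occur? (ii) What happens when $d$ grows with $n$? (iii) For $d\ge3$, can the queries above the threshold be implemented efficiently with $k=O(n^{d-1})$?

**Organization.** Section 2 gives the preliminaries. Section 3 proves the entropy bound, Section 4 proves Result 2, and Section 5 proves Result 1. Section 6 contains the applications.

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base 2, $N=2^n$, and implicit constants depend only on $d$. We write $\psi_f=|\psi_f\rangle\langle\psi_f|$. The phase state of $f$ is $|\phi_f\rangle=N^{-1/2}\sum_x(-1)^{f(x)}|x\rangle$. With $|\bot\rangle=|+\rangle^{\otimes(n+1)}$,
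$$|\psi_f\rangle=\big(|\bot\rangle+|\phi_f\rangle|-\rangle\big)/\sqrt2. \tag{1}$$

Let $\mathcal P(t,e)$ be the space of polynomial functions on $\mathbb F_2^t$ of degree at most $e$. Let $\mathrm{ev}_e(x)\in\mathcal P(t,e)^*$ be evaluation at $x$, and let $\mathrm{rk}_e(S)$ be the rank of these vectors over $x\in S$. A family of points is *$e$-independent* if its evaluation vectors are linearly independent. Equivalently, each member has an indicator on the family of degree at most $e$.

The *syndrome* of a tuple $X$ of points of $\mathbb F_2^n$ is $s(X)=\sum_i\mathrm{ev}_d(x_i)$. We put $\chi_f(X)=(-1)^{\sum_if(x_i)}$. For uniform $f\in\mathcal C_d$,
$$\mathbb E_f\,\chi_f(X)\chi_f(Y)=\mathbf 1[s(X)=s(Y)]. \tag{2}$$

For subspaces $E,Q$ of a coordinate space, $EQ$ is the span of their coordinatewise products, and $Q^h$ is the $h$-fold product.

### 2.2 Useful theorems

**Fact 1** ([Wei91, KS05]). *If $S\subseteq\mathbb F_2^t$ and $|S|\ge2^j$ for an integer $j\ge0$, then $\mathrm{rk}_e(S)\ge\sum_{i\le e}\binom ji$.*

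**Fact 2** (variational inequality for relative entropy). *For distributions $P,P_0$ on a finite set and a real function $g$, $\mathbb E_Pg\le D(P\|P_0)+\log\mathbb E_{P_0}2^g$.*

**Fact 3** ([ABDY23, Theorem 4]). *There is a measurement on $O(n^{d-1})$ copies of $|\phi_f\rangle$ that identifies any $f\in\mathcal C_d$, up to its constant term, with probability at least $0.99$.*

### 2.3 Learning model

A *$k$-copy query* is a Hermitian operator $M$ on $k$ example registers with $\|M\|\le1$. The oracle may return any number within $\tau$ of $\mathrm{tr}(M\psi_f^{\otimes k})$. Learners may be adaptive and randomized, and must succeed against every valid oracle. There is no computational restriction on the learner or on $M$. The case $k=1$ is the usual QSQ model.

## 3 An entropy bound for disjoint collisions

**Theorem 4.** *For every $d\ge3$ there is $c_0>0$ with the following property. Let $1\le W\le c_0n^{d-1}$ and $0\le W'\le W$. Let $(X,Y)$ be a random pair in $(\mathbb F_2^n)^W\times(\mathbb F_2^n)^{W'}$ such that, with probability one, $s(X)=s(Y)$ and no point occurs in both tuples. Then*
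$$\max\{Wn-H(X),\ W'n-H(Y)\}\ \ge\ c_0\min\{nW,\ n^{d-1}\}.$$

We first prove three lemmas.

### 3.1 Small products force a matching

**Lemma 5.** *Let $E,Q$ be subspaces of a finite-dimensional coordinate space over any field, and suppose $Q$ contains a vector with no zero coordinate. Put $L=\dim EQ-\dim E$. Then some subspace $E'\subseteq E$ satisfies*
$$\dim E'\ge\dim E-L,\qquad \dim E'Q^h\le\dim E'+(2^h-1)L\quad\text{for all }h\ge1 .$$

*Proof.* Dividing $Q$ by the given vector changes none of these dimensions, so assume $\mathbf 1\in Q$. Choose $E'$ to minimize $\dim UQ-2\dim U$ over subspaces $U\subseteq E$. Comparison with $E$ gives
$$(\dim E'Q-\dim E')+(\dim E-\dim E')\le L .$$
Both terms are nonnegative, so each is at most $L$.

Let $B$ be a subspace, let $B'=B+\mathrm{span}(v)$, and put $U=\{u\in E':uv\in E'B\}$. Then $\dim E'B'-\dim E'B=\dim E'-\dim U$. Since $UQv\subseteq E'BQ$, minimality gives
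$$\dim E'B'Q-\dim E'BQ\le\dim E'Q-\dim UQ\le2(\dim E'B'-\dim E'B).$$
Add vectors one at a time, from $B=\mathrm{span}(\mathbf 1)$ to $B=Q^h$, and sum these inequalities. With $a_h=\dim E'Q^h-\dim E'$, we get $a_{h+1}-a_1\le2a_h$. Since $a_1\le L$, the claim follows. ∎

**Lemma 6.** *Let $I,J$ be disjoint index sets. Let $(v_i)_{i\in I}$ and $(v_i)_{i\in J}$ be two $(d-1)$-independent families of nonzero points in $\mathbb F_2^R$. Let $Q\subseteq\mathbb F_2^{I\cup J}$ be spanned by the $R$ coordinate functions $i\mapsto(v_i)_r$. Suppose a subspace $E\subseteq\mathbb F_2^{I\cup J}$ projects injectively to both $\mathbb F_2^I$ and $\mathbb F_2^J$. Then the number $p$ of points common to the two families satisfies*
$$p\ge\dim E-4^d(\dim EQ-\dim E).$$

*Proof.* We first show that, for each point $v$ of either family, the indicator of $\{i:v_i=v\}$ lies in $Q^{2d}$.

Let $V$ be one of the families, with indicators $p_w$ of degree at most $d-1$ for $w\in V$. If $v\in V$, take the polynomial $p_v$. Otherwise take $1+\sum_{w\in V}p_w\ell_w$, where $\ell_w$ is affine with $\ell_w(w)=1$ and $\ell_w(v)=0$. In both cases the polynomial is 1 at $v$ and 0 on $V\setminus\{v\}$.

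Multiply the polynomials for the two families, and multiply by a coordinate that is 1 at $v$. The product has degree at most $2d$ and no constant term. Its evaluation vector lies in $Q^{2d}$, because the coordinates are idempotent.

Now extend scalars to an infinite field. This preserves dimensions and injectivity. As all $v_i$ are nonzero, $Q$ now contains a vector with no zero coordinate. Take $E'$ and $L$ from Lemma 5.

By injectivity, the support of $E'$ contains at least $\dim E'$ indices from each of $I$ and $J$. These indices carry at least $2\dim E'-p$ distinct points. Multiplying $E'$ by the corresponding indicators gives that many nonzero vectors with disjoint supports. Hence
$$2\dim E'-p\le\dim E'Q^{2d}\le\dim E'+(4^d-1)L .$$
Together with $\dim E'\ge\dim E-L$, this proves the lemma. ∎

### 3.2 Large fibres have many differences

For a map $\Phi$ defined on $\mathbb F_2^t$, let
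$$g(\Phi)=\dim\mathrm{span}\{\mathrm{ev}_{d-2}(x)+\mathrm{ev}_{d-2}(y):\Phi(x)=\Phi(y)\}.$$
The next lemma is where we need $d\ge3$.

**Lemma 7.** *For $d\ge3$ there is $\kappa>0$ such that the following holds for large $t$ and every integer $1\le u\le t/8$. If the union $S$ of the fibres of $\Phi$ of size at least $2^u$ has density at least $2^{-t/4}$, then $g(\Phi)\ge\kappa ut^{d-3}$.*

*Proof.* Choose independent uniform affine functions $\ell_1,\dots,\ell_u$, and let $H_i=\{\ell_1=\dots=\ell_i=0\}$. Let $T_i$ consist of the points of $S\cap(H_{i-1}\setminus H_i)$ whose fibre meets $H_i$. We claim that
$$g(\Phi)\ge\sum_{i=1}^u\mathrm{rk}_{d-3}(T_i). \tag{3}$$

Choose a maximal $(d-3)$-independent subset of each $T_i$. Give each chosen $x$ a partner $y\in H_i$ in its fibre. Suppose the vectors $\mathrm{ev}_{d-2}(x)+\mathrm{ev}_{d-2}(y)$ satisfy a nontrivial relation, and let $i$ be the least level occurring in it. Evaluate the relation on $\ell_iq$ for $q\in\mathcal P(t,d-3)$. Pairs at higher levels contribute zero, and a pair at level $i$ contributes $q(x)$. This contradicts the independence at level $i$, proving (3).

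A uniform affine function takes independent uniform values at any three distinct points. A given $x\in S$ lies in $H_{i-1}\setminus H_i$ with probability $2^{-i}$. Conditioned on this, the number of other points of its fibre in $H_i$ is a sum of pairwise independent indicators with mean $\nu\ge(2^u-1)2^{-i}\ge1/2$. It is therefore positive with probability at least $\nu/(1+\nu)\ge1/3$.

With $h=|S|2^{-i}\ge2^{5t/8}$, we thus have $\mathbb E|T_i|\ge h/3$ and $\mathbb E|T_i|^2\le h+h^2\le2h^2$. By the Paley–Zygmund inequality, $|T_i|\ge h/6\ge2^{t/2}$ with probability at least $1/72$. Fact 1 gives $\mathbb E\,\mathrm{rk}_{d-3}(T_i)\ge\kappa t^{d-3}$. Now take expectations in (3). ∎

### 3.3 Proof of Theorem 4

Let $\Delta$ be the maximum in the statement, and suppose that $\Delta<c_0\min\{nW,n^{d-1}\}$.

Apply one uniformly random element of $GL_n(\mathbb F_2)$ to all points, and independently permute the entries of $Y$ at random. This preserves the hypotheses and cannot decrease $H(X)$ or $H(Y)$.

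Set $m=\lfloor\varepsilon n\rfloor$. We choose $\varepsilon$ small in terms of $d$, and then $c_0$ small in terms of $\varepsilon$ and $d$. Implicit constants below depend on neither choice. We require that
$$W<\binom{\lfloor m/8\rfloor}{d-1}\le m^{d-1}.$$
By Fact 1, in any number of variables, a space of dimension at most $W$ then contains $\mathrm{ev}_{d-1}(v)$ for fewer than $2^{m/8}$ points $v$.

We use the following sampling bound twice. Let $\Theta$ be a random variable with $I(X,Y;\Theta)\le K$. For each $i$, let $B_i\subseteq\mathbb F_2^n$ have density at most $2^{-m/10}$ and be determined by $\Theta,x_1,\dots,x_{i-1}$. Then
$$\mathbb E\,\#\{i:x_i\in B_i\}\le20(\Delta+K+2)/m, \tag{4}$$
and likewise for $Y$.

To prove (4), compare $(X,\Theta)$ with a uniform $X$ independent of $\Theta$. The relative entropy is at most $\Delta+K$. Under the comparison law, the count $Z$ satisfies $\mathbb E\,2^{mZ/20}\le(1+2^{-m/20})^W\le4$. Fact 2 gives the bound.

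Put $\xi=20(\Delta+2)/m$.

**Step 1: entropy of the columns.** Regard the points of $X$ and $Y$ as the rows of a matrix with columns $z_1,\dots,z_n\in\mathbb F_2^{W+W'}$. Let $X_t,Y_t$ be the tuples truncated to their first $t$ coordinates. Define
$$\delta_t=W-H(z_{t+1}\mid X_t,Y_t).$$
The columns are exchangeable, so $\delta_t$ is nondecreasing in $t$.

For a polynomial $q$ in $t$ variables, let $\bar q\in\mathbb F_2^{W+W'}$ be its vector of values on the truncated rows. Put $C_t=\{\bar q:q\in\mathcal P(t,d-1)\}$. Equality of the syndromes gives $z_{t+1}\in C_t^\perp$, and $\dim C_t^\perp\le2W-\dim C_t$.

Apply (4), with constant $\Theta$, to the points of $X_m$ whose degree-$(d-1)$ evaluation vector is spanned by the earlier ones. This gives $\mathbb E\dim C_m\ge W-\xi$. Hence, for $m\le t<n$,
$$\delta_t\ge\mathbb E\dim C_t-W\ge-\xi .$$

Put $\Lambda=\delta_{2m}+\xi\ge0$ and $\Gamma=\Lambda+\xi$. Since $\mathbb E(\dim C_{2m}-\dim C_m)\le\Lambda$, we may fix $t\in[m,2m)$ such that
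$$\gamma:=\dim C_{t+1}-\dim C_t\quad\text{satisfies}\quad\mathbb E\gamma\le\Lambda/m .$$

Let $[Y_t]$ be the multiset underlying $Y_t$, and let $o(Y)$ be the number of distinct orderings of $Y$. Because $Y$ was randomly permuted, and truncation cannot increase the number of orderings,
$$\begin{aligned}H(X,Y)&\ge Wn-\Delta+\mathbb E\log o(Y),\\ H(X_t,Y_t)&\le Wt+H([Y_t]\mid X_t)+\mathbb E\log o(Y).\end{aligned}$$
Monotonicity of $\delta_i$ and the chain rule now give
$$(n-2m)\Lambda\le\sum_{i=t}^{n-1}(\delta_i+\xi)\le n\xi+\Delta+H([Y_t]\mid X_t). \tag{5}$$

**Step 2: a large space with small products.** We have $C_{t+1}=C_t+\{z_{t+1}\bar q:q\in\mathcal P(t,d-2)\}$. Therefore
$$\mathcal K=\{q\in\mathcal P(t,d-2):z_{t+1}\bar q\in C_t\}$$
has codimension $\gamma$.

Given $(X,Y)$, sample $R=5m$ independent uniform elements $q_1,\dots,q_R$ of $\mathcal K$, and set $\Phi=(q_1,\dots,q_R):\mathbb F_2^t\to\mathbb F_2^R$. The conditional law of $\Phi$ has relative entropy $R\gamma$ with respect to the uniform law on $\mathcal P(t,d-2)^R$. Thus
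$$I(X,Y;\Phi)\le R\,\mathbb E\gamma\le5\Lambda. \tag{6}$$

Except with probability $2^{2t-R}\le2^{-m}$, the map $\Phi$ separates every pair of points that $\mathcal K$ separates. In that case the vectors defining $g(\Phi)$ annihilate $\mathcal K$, so $g(\Phi)\le\gamma$. Since $g(\Phi)$ is always polynomially bounded and $\xi\ge40/m$, we get $\mathbb E\,g(\Phi)\le\Gamma/m$. Define
$$u=1+\Big\lfloor\frac{g(\Phi)}{\kappa t^{d-3}}\Big\rfloor,\qquad\text{so that}\qquad\mathbb E(u-1)=O(\Gamma/m^{d-2}). \tag{7}$$

Call $\Phi$ *tame* if $u\le t/8$, and call a point *heavy* if its fibre has size at least $2^u$. Both notions depend only on $\Phi$. By Lemma 7, the heavy points of a tame map have density less than $2^{-t/4}$.

Next let
$$E=\{v\in C_t^\perp:v\bar q_r\in C_t\text{ for all }r\},\qquad\lambda=W-\dim E .$$
This space is determined by $X_t,Y_t,\Phi$, and it contains $z_{t+1}$. By (6), $H(z_{t+1}\mid X_t,Y_t)\le\mathbb E\dim E+5\Lambda$. Using also $E\subseteq C_t^\perp$, we obtain
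$$\mathbb E\lambda\le\delta_t+5\Lambda\le6\Lambda,\qquad\dim C_t\le W+\lambda. \tag{8}$$

**Step 3: matching the points.** In this step and the next, all points are truncated to $t$ coordinates. Call an index $i$ of $X$ *bad* if either of the following holds:

- $\mathrm{ev}_{d-1}(x_i)$ is spanned by the vectors $\mathrm{ev}_{d-1}(x_j)$ with $j<i$.
- $\Phi$ is tame, and either $x_i$ is heavy, or $\Phi(x_i)=0$, or $\mathrm{ev}_{d-1}(\Phi(x_i))$ is spanned by the vectors $\mathrm{ev}_{d-1}(\Phi(x_j))$ with $j<i$.

Define bad indices of $Y$ in the same way, using the earlier points of $Y$. Given $\Phi$ and the earlier points, the values that make an index bad have density at most
$$2^{m/8-t}+2^{-t/4}+(2^{m/8}+1)2^{t/8-t}\le2^{-m/10}.$$
By (4) and (6), the total number $b$ of bad indices satisfies $\mathbb Eb=O(\Gamma)$. Also $\dim C_t\ge W-b$, so (8) shows that $\lambda+b\ge0$ always.

Suppose $\Phi$ is tame. Let $E_0$ consist of the vectors of $E$ that vanish on all bad indices, so that $\dim E_0\ge W-\lambda-b$. We apply Lemma 6 to $E_0$ and to the images under $\Phi$ of the good points of $X$ and of $Y$.

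These images are nonzero and form two $(d-1)$-independent families. A vector of $C_t^\perp$ supported on the good indices of just one tuple is a relation among independent evaluation vectors, and so is zero. Hence both projections of $E_0$ are injective. Finally, $E_0Q\subseteq C_t$, so (8) gives
$$\dim E_0Q-\dim E_0\le2\lambda+b .$$

Lemma 6 yields a matching of $p$ pairs of good indices $(i,j)$ with $\Phi(x_i)=\Phi(y_j)$, where $W-p\le4^{d+1}(\lambda+b)$. Since $\lambda+b\ge0$ also when $\Phi$ is not tame,
$$\mathbb E\big[\mathbf 1_{\rm tame}(W-p)\big]=O(\Gamma). \tag{9}$$

**Step 4: describing $Y$.** Given $X_t$ and a tame $\Phi$, we encode $[Y_t]$ as follows. For each index of $X$, one bit says whether it is matched. If it is, $u$ further bits locate its partner within its fibre. The remaining $W'-p\le W-p$ points of $Y_t$ take $t$ bits each. If $\Phi$ is not tame, we list all points, using at most $Wt\le8Wu$ bits.

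This is a prefix-free code given $X_t$ and $\Phi$. By (6), (7), (9) and $W\le m^{d-1}$,
$$H([Y_t]\mid X_t)\le5\Lambda+8W\,\mathbb Eu+O(t\Gamma)=O(W+m\Gamma).$$
Substituting into (5) and using $\Delta\le n\xi$ gives
$$(n-2m)\Gamma\le3n\xi+O(W+m\Gamma).$$
Choose $\varepsilon$ so small that the terms in $m\Gamma$ total at most $n\Gamma/2$. Then $\Gamma=O(\xi+W/n)$.

**Step 5: the contradiction.** Fix a small constant $\eta>0$. By our bounds on $\Delta$ and $W$, taking $c_0$ small and $n$ large ensures that $\Gamma\le\eta\min\{W,m^{d-2}\}$.

Markov's inequality, applied to (7) and (9), shows that with probability $1-O(\eta)$ we have $u=1$ and $p\ge1$. When $u=1$, the fibre of a good point is a singleton. So on this event some $x_i$ and $y_j$ agree in their first $t$ coordinates.

Before truncation, however, each $x_i+y_j$ is a uniform nonzero vector, by disjointness and the random linear map. The probability of any such agreement is at most $W^22^{-t}=o(1)$. This is a contradiction. ∎

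## 4 Polynomials versus random functions

We first bound the part of an observable that connects inputs in a set to inputs outside it. Fix $d\ge3$ and put $c_1=c_0/16$.

**Lemma 8.** *Let $A\subseteq\mathbb F_2^n$. Let $V$ be a real matrix with $\|V\|\le1$, with rows indexed by $A^w$ and columns by $(A^c)^{w'}$. Put*
$$P(f)=N^{-(w+w')/2}\sum_{X,Y}V_{X,Y}\,\chi_f(X)\chi_f(Y),\qquad v=\max\{w,w'\}.$$
*If $1\le v\le c_1n^{d-1}$ and $\mu$ has deficiency at most $a=c_1n^{d-1}$, then*
$$\mathbb E_\mu|P|\le2^{-c_1\min\{nv,\,n^{d-1}\}}.$$

*Proof.* By symmetry, assume $w\ge w'$. Let $r=2\lceil n^{d-2}/v\rceil$, $W=rw$ and $W'=rw'$. Then $n^{d-2}\le W\le c_0n^{d-1}$. The function $P^r$ has the same form as $P$, with matrix $V^{\otimes r}$.

For each syndrome $s$, put $p(s)=N^{-W}|\{X\in A^W:s(X)=s\}|$. Define $p'(s)$ likewise from $(A^c)^{W'}$, and let $\omega=\sum_s\min\{p(s),p'(s)\}$. By (2), averaging over uniform $f$ leaves one block of $V^{\otimes r}$ for each syndrome. Each block has norm at most one, so Cauchy–Schwarz gives
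$$\mathbb E_fP^r\le\sum_s\sqrt{p(s)p'(s)}\le\sqrt{2\omega}.$$

If $\omega>0$, choose $s$ with probability $\min\{p(s),p'(s)\}/\omega$. Then choose $X\in A^W$ and $Y\in(A^c)^{W'}$ uniformly among the tuples with that syndrome. These tuples share no point. Their point probabilities are at most $N^{-W}/\omega$ and $N^{-W'}/\omega$, respectively. Theorem 4 therefore gives $\omega\le2^{-c_0n^{d-1}}$.

Since $r$ is even,
$$\mathbb E_\mu|P|\le(2^a\,\mathbb E_fP^r)^{1/r}\le2^{-c_0n^{d-1}/(4r)}.$$
The claim follows from $r\le4\max\{1,n^{d-2}/v\}$. ∎

**Theorem 9.** *For every $d\ge3$ there is $c>0$ such that, if $k\le cn^{d-1}$ and $\mu$ has deficiency at most $cn^{d-1}$, then*
$$\|\mathbb E_\mu\psi_f^{\otimes k}-\sigma_k\|_1\le2^{-cn}.$$
*The same holds with phase states in place of example states.*

*Proof.* Expand $|\psi_f\rangle^{\otimes k}$ using (1), and delete the terms in which some input $x$ is repeated. For every Boolean function $f$, the deleted part has squared norm at most $k^2/N$. The density matrix thus changes by at most $2k/\sqrt N$ in trace norm. What remains is
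$$|\theta_f\rangle=\sum_{X\subseteq\mathbb F_2^n,\ |X|\le k}\alpha_{|X|}\,\chi_f(X)|X\rangle .$$
Here $|X\rangle$ is the normalized sum of all arrangements of the points of $X$ and $k-|X|$ symbols $\bot$. These vectors are orthonormal. The coefficients $\alpha_j\ge0$ do not depend on $f$, and $\alpha_j^2\binom Nj\le1$. Phase states have the same expansion with only $j=k$.

All the states are real, so it suffices to test against a real symmetric $M$ with $\|M\|\le1$. In $\langle\theta_f|M|\theta_f\rangle$, the terms with $X=Y$ do not depend on $f$. Their sum is the average of this expression over all Boolean functions.

Group the other terms according to $i=|X\cap Y|$, $w=|X\setminus Y|$ and $w'=|Y\setminus X|$. Each group is
$$G(f)=\alpha_{i+w}\alpha_{i+w'}\sum_{S,X',Y'}M_{S\cup X',\,S\cup Y'}\,\chi_f(X')\chi_f(Y'),$$
where $S,X',Y'$ are pairwise disjoint sets of sizes $i,w,w'$, and $v=\max\{w,w'\}\ge1$.

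For a set $S$ of size $i$ and a set $A\subseteq\mathbb F_2^n$, define a matrix $V^{S,A}$ as follows. At any orderings of sets $X'\subseteq A\setminus S$ and $Y'\subseteq A^c\setminus S$, its entry is $M_{S\cup X',S\cup Y'}/\sqrt{w!\,w'!}$. All other entries are zero. Up to isometries this is a submatrix of $M$, so its norm is at most one. Let $P_{S,A}$ be the associated function in Lemma 8.

A uniformly random $A$ contains $X'$ and avoids a disjoint set $Y'$ with probability $2^{-w-w'}$. Hence $G=\beta\,\mathbb E_{S,A}P_{S,A}$, where
$$\beta=2^{w+w'}\alpha_{i+w}\alpha_{i+w'}\binom Ni\frac{N^{(w+w')/2}}{\sqrt{w!\,w'!}}.$$
Since $k^2=o(N)$,
$$\alpha_{i+w}^2\binom Ni\frac{N^w}{w!}\le\binom{i+w}{w}\frac{N^w}{(N-k)^w}\le2\binom kw .$$
Therefore, for $c\le c_1/8$ and large $n$,
$$\beta\le2\min\{(4k)^v,8^k\}\le2^{(c_1/2)\min\{nv,\,n^{d-1}\}}.$$

Lemma 8 now gives $|\mathbb E_\mu G|\le2^{-c_1n/2}$. There are at most $(k+1)^3$ groups, so the trace norm in the statement is at most
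$$(k+1)^32^{-c_1n/2}+4k/\sqrt N\le2^{-cn}$$
for sufficiently small $c$. ∎

## 5 Learning from entangled statistics

### 5.1 Concentration of every query

**Lemma 10.** *For every $d\ge2$ there is $c>0$ such that, for $k\le cn^{d-1}$ and every $k$-copy query $M$,*
$$\Pr_{f\in\mathcal C_d}\Big[\big|\mathrm{tr}\,M(\psi_f^{\otimes k}-\sigma)\big|>2^{-cn}\Big]\le2^{1-cn^{d-1}}.$$
*Here $\sigma=\sigma_k$ if $d\ge3$, and $\sigma=\mathbb E_{f\in\mathcal C_2}\psi_f^{\otimes k}$ if $d=2$.*

*Proof.* **Case $d\ge3$.** If either the upper or the lower tail had probability at least $2^{-cn^{d-1}}$, the uniform distribution on that tail would contradict Theorem 9.

**Case $d=2$.** Here a variance bound suffices. Let $p$ be the law of $\sum_{i\le k}b_i\,\mathrm{ev}_2(x_i)$ for independent uniform bits $b_i$ and points $x_i$. Grouping the terms of the $k$-th power of (1) by syndrome gives
$$|\psi_f\rangle^{\otimes k}=\sum_s\sqrt{p(s)}\,(-1)^{s(f)}|s\rangle ,$$
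with orthonormal vectors $|s\rangle$ that do not depend on $f$.

Put $B=\max_{z\ne0}\sum_s\sqrt{p(s)p(s+z)}$. By Parseval and Cauchy–Schwarz,
$$\begin{aligned}\mathrm{Var}_f\,\mathrm{tr}(M\psi_f^{\otimes k})&=\sum_{z\ne0}\Big|\sum_s\sqrt{p(s)p(s+z)}\,M_{s,s+z}\Big|^2\\&\le B\sum_{s,s'}\frac{p(s)+p(s')}2\,|M_{s,s'}|^2\le B .\end{aligned}$$

To bound $B$, identify syndromes with symmetric matrices by sending $\mathrm{ev}_2(x)$ to $\tilde x\tilde x^\top$, where $\tilde x=(1,x)$. Every matrix in the support of $p$ has rank at most $k$. So we need only consider $z\neq0$ whose column space $T$ has dimension at most $2k$.

Let $\mathcal G$ be the set of syndromes whose column space meets $T$ trivially. The vectors $\tilde x_i$ are independent modulo $T$ except with probability $2^{3k-n}$, so $p(\mathcal G^c)\le2^{3k-n}$. If $s\in\mathcal G$, then $s$ and $z$ have independent column spaces and independent row spaces, so their ranks add. The column space of $s+z$ then contains $T$, and $s+z\notin\mathcal G$.

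Splitting the sum according to whether $s\in\mathcal G$ and applying Cauchy–Schwarz gives $B\le2\cdot2^{(3k-n)/2}$. Chebyshev's inequality proves the claim with $c=1/9$. ∎

In the terminology of [AHS23], Lemma 10 says that the $k$-copy class has quantum statistical dimension $2^{\Omega(n^{d-1})}$.

### 5.2 The lower bound

We use the standard adversary argument for statistical queries [Kea98, AHS23].

**Theorem 11.** *Let $d\ge2$, $k\le cn^{d-1}$ and $\tau\ge2^{-cn}$, with $c$ from Lemma 10. There is a valid oracle against which any learner making $q$ queries, on a uniform target $f\in\mathcal C_d$, outputs a Boolean function $h$ with*
$$\big|\mathbb E_x(-1)^{h(x)+f(x)}\big|>2^{-cn}$$
*with probability at most $(q+1)2^{1-cn^{d-1}}$.*

*Proof.* The oracle answers $\mathrm{tr}(M\sigma)$ whenever this is valid, and gives the exact value otherwise. Fix the learner's randomness. Running it on the answers $\mathrm{tr}(M\sigma)$ determines queries $M_1,\dots,M_q$ and a hypothesis $h$, none of which depends on $f$.

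Add the query $M_h=\sum_{x,b}(-1)^{h(x)+b}|x,b\rangle\langle x,b|$, acting on the first copy. Its value on $\psi_f^{\otimes k}$ is the correlation of $h$ with $f$, and its value on $\sigma$ is zero.

Apply Lemma 10 and a union bound to these $q+1$ queries. Outside a set of targets of the stated measure, the real execution follows this run and the correlation is at most $2^{-cn}$. Now average over the learner's randomness. ∎

### 5.3 Matching upper bounds

**Theorem 12.** *With tolerance $2^{-d-1}$, the class $\mathcal C_d$ can be learned exactly from $2^{O(n^{d-1})}$ single-copy queries. It can also be learned from $O(n^d)$ queries on $O(n^{d-1})$ copies each.*

*Proof.* For the first claim we use derivatives, as in [ABDY23]. Fix a coordinate $i$. For each polynomial $g$ of degree at most $d-1$ in the other variables, query
$$M_{i,g}=\sum_{x,b}|x+e_i,\ b+g(x)\rangle\langle x,b| .$$
This is a Hermitian involution with expectation $\Pr_x[f(x+e_i)+f(x)=g(x)]$. The expectation is 1 for the correct derivative. For any other $g$ it is at most $1-2^{1-d}$, by the minimum distance of Reed–Muller codes.

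These $2^{O(n^{d-1})}$ queries therefore find all $n$ derivatives, which determine $f$ up to a constant. One query $M_h$ fixes the constant.

For the second claim, (1) shows that measuring the label in the Hadamard basis produces $|\phi_f\rangle$ with probability $1/2$. Fact 3, together with one classical example for the constant term, gives a measurement $\{F_g\}_{g\in\mathcal C_d}$ on $O(n^{d-1})$ examples that identifies $f$ with probability at least $0.9$.

For each monomial $J$, query $\sum_g(-1)^{g_J}F_g$, where $g_J$ is the coefficient of $J$ in $g$. The expectation has sign $(-1)^{f_J}$ and magnitude at least $0.8$, so the answer reveals $f_J$. ∎

Theorems 11 and 12 prove Result 1.

## 6 Further applications

In this section $d\ge3$, and $c$ is the constant of Theorem 9.

### 6.1 Testing with a classical proof

A verifier receives $k$ examples of a Boolean function and an $\ell$-bit proof. Each $f\in\mathcal C_d$ must have a proof that is accepted with probability at least $2/3$. If $f$ differs from every member of $\mathcal C_d$ on at least a third of the inputs, every proof must be accepted with probability at most $1/3$.

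**Theorem 13.** *Every such verifier has $k+\ell>cn^{d-1}$.*

*Proof.* Suppose not. Some single proof works for at least a $2^{-\ell}$ fraction of $\mathcal C_d$. Apply Theorem 9 to the uniform distribution on these polynomials. With this proof, the verifier accepts a uniform Boolean function with probability at least $2/3-o(1)$.

By Hoeffding's inequality and a union bound, a uniform function is $1/3$-far from $\mathcal C_d$ with probability $1-o(1)$. This contradicts soundness. ∎

The bound is tight, since with $O(n^{d-1})$ examples and no proof one can learn a candidate and check it.

### 6.2 Testing with bounded memory

**Theorem 14.** *Suppose an algorithm runs for $T$ rounds, measures $k\le cn^{d-1}$ fresh examples in each round, and keeps only $cn^{d-1}/2$ classical bits between rounds. Its advantage in distinguishing a uniform member of $\mathcal C_d$ from a uniform Boolean function is $O(T2^{-cn})$.*

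*Proof.* Fix a Boolean function $h$, and let the target be $h+f$ for uniform $f\in\mathcal C_d$. Adding $h$ to the labels is a unitary that fixes $\sigma_k$, so Theorem 9 applies to these targets as well.

Put $a=cn^{d-1}$. At the start of any round, the memory values of probability less than $2^{-a}$ have total probability at most $2^{-a/2}$. Given any other value, the posterior distribution of $f$ has deficiency at most $a$. Replacing the next $k$ examples by an independent copy of $\sigma_k$ therefore changes their joint state with the memory by $O(2^{-cn})$ in trace norm.

By induction, the output distribution is within $O(T2^{-cn})$ of the one obtained by supplying $\sigma_k$ in every round. That distribution does not depend on $h$. Comparing $h=0$ with a uniformly random $h$ proves the theorem. ∎
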